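\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hall}{\mathsf{hall}}
\newcommand{\Uni}{\mathsf{Uni}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\mdim}{\mathsf{dim}}
\newcommand{\Pdim}{\mathsf{Pdim}}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\KL}{\mathsf{KL}}

\title{No Small Lunch: Tight Limits on the Size of\\ Non-Hallucinating Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
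A useful generative model must be both truthful and diverse. Wu, Grama and Szpankowski showed that if the set of facts lies in a class of VC-dimension $d$, then an improper learner can match the entropy of any truthful demonstrator, at hallucination rate $\epsilon$, from $n=O(d\log(1/\epsilon)/\epsilon)$ samples. Their model is specified by its whole training set, although a perfect model is specified by the facts set alone. We show that this overhead cannot be removed. On a domain of size $N$, there are classes whose facts sets take $O(d\log(1/\epsilon))$ bits to describe, while the output of every successful learner needs $\Omega(n\log N)$ bits, however much data it sees. For finite classes and R\'enyi entropies of order above one, storing the training set is optimal even in the leading constant. Real-valued parameters do not avoid the obstruction: the hypothesis class may need pseudo-dimension $\Omega(d\log(1/\epsilon)/\epsilon)$. Conversely, for Shannon entropy, every VC class can be learned properly, with no extra assumption on the demonstrator, using a hypothesis class that meets this bound up to a factor $\log(1/\epsilon)$ and an additive $\log\log N$.
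\end{abstract}

\section{Introduction}

A generative model trained on truthful data can avoid false statements by repeating one training example forever. The difficulty lies in remaining truthful while producing varied output. \citet{wu2025} gave a learning-theoretic account of this difficulty. They proved that prior knowledge about the facts is needed, and that a concept class of finite VC-dimension is enough knowledge if the learner may output any distribution. In practice the output must fit in an architecture chosen before training. This paper asks how large that architecture has to be.

We use their setup. Let $\X$ be a finite instance space with $N$ elements, such as the sentences of a given length. An unknown \emph{facts set} $\T\subset\X$ belongs to a known \emph{concept class} $\cC$. A model is a distribution $p\in\Delta(\X)$, and its \emph{hallucination rate} is
\[
\hall(p,\T)=p[\X\setminus\T].
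\]
The learner sees an i.i.d.\ sample $\x^n$ from a \emph{demonstrator} $q$, which is \emph{faithful}, meaning that $\hall(q,\T)=0$, and otherwise arbitrary. It must output a model that has hallucination rate at most $\epsilon$ and as much entropy as $q$. With $\cC_n$ denoting the concepts that contain the sample, Theorem~2 of \citet{wu2025} shows that the rule
\begin{equation}\label{eq:rule}
\Phi(\x^n)\in\arg\max_{p\in\cP}\{H(p):\hall(p,\T)\le\epsilon\text{ for all }\T\in\cC_n\}
\end{equation}
succeeds when the \emph{hypothesis class} $\cP$ is all of $\Delta(\X)$. It uses $n=O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ samples, where $d=\mathsf{VC}(\cC)$ and $\delta$ is the failure probability.

The output of this rule is described by the $n\log_2N$ bits of the sample. That looks wasteful. The uniform distribution $\Uni(\T)$ never hallucinates, has at least the entropy of every faithful demonstrator, and takes only $\log_2|\cC|$ bits to describe. We therefore ask:
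\begin{quote}
\emph{If the facts are simple, can one learn a simple model that is diverse and does not hallucinate?}
\end{quote}

\paragraph{Choosing the hypothesis class.} \citet[Example 3]{wu2025} show that proper learning fails for one particular class $\cP$ of size two, under a point-mass demonstrator. Their Theorem~4 restores it by restricting the demonstrator. We keep the demonstrator unrestricted, and let the designer choose the best $\cP$ for the given $\cC$ and $\epsilon$, with unlimited data and computation.

Our main results are as follows.
\begin{itemize}
\item \textbf{The training set cannot be compressed.} There are classes with $\mathsf{VC}(\cC)\le d$ and $\log|\cC|\le d\log(1/\epsilon)$ that force
\[
\log|\cP|=\Omega\left(\frac{d\log(1/\epsilon)}{\epsilon}\log N\right).
\]
This matches the size of the training set above. It already happens when the facts are the solutions of one linear inequation (Theorem~\ref{thm:linear}). It also happens for a wide range of $N$ when only a small constant fraction of the demonstrator's entropy is required (Theorem~\ref{thm:vc}).

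\item \textbf{Even the leading constant can be optimal.} For finite classes and R\'enyi entropies of order $\alpha>1$, the model may have to retain a $1-\delta-o(1)$ fraction of the bits of the training set (Theorem~\ref{thm:sharp}). This remains true if a hallucination rate of $0.99$ is tolerated.

\item \textbf{The dimension of the model must grow like $d/\epsilon$.} The pseudo-dimension of $\cP$ may have to be $\Omega(d\log(1/\epsilon)/\epsilon)$ (Corollary~\ref{cor:pdim}). This applies to models with real parameters of unbounded precision.

\item \textbf{Proper learning is possible at about this dimension.} For Shannon entropy, every $\cC$ has a hypothesis class of pseudo-dimension
\[
O\left(\frac{\min\{\log(2|\cC|),\,d\log^2(1/\epsilon)\}}{\epsilon}+\log\log N\right)
\]
over which rule (\ref{eq:rule}) succeeds for every faithful demonstrator, with the same order of sample size as before (Theorem~\ref{thm:upper}). For the class of linear inequations, the two dimension bounds agree up to a constant.
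\end{itemize}

\paragraph{Interpretation.} A truthful corpus may obey many simple rules, of which only one is required for truth and the rest are habits of its author. Positive examples never reveal which rule is the real one, so a reliable model has to respect nearly all of them. The size of the model is then governed by how many rules a diverse corpus can obey at once, which is about $\epsilon^{-1}\log N$. A learner that is told the true rule needs to store only that rule.

\subsection{Related work}

The lower bounds of \citet{wu2025} concern sample size, or a fixed pair of hypotheses. We know of no earlier lower bound on the size of the best hypothesis class in their model. Following the statistical analysis of arbitrary facts by \citet{kalai2024}, several papers derive trade-offs between memory and hallucination for unstructured facts \citep{guo2026,wang2026,xu2026}. There the facts themselves are expensive to store, whereas our facts sets are smaller than the model by a factor of order $\epsilon^{-1}\log N$. \citet{flammarion2026} bound the working memory needed to generate regular languages from a stream. Our learner may use any amount of working memory. If the demonstrator is promised to be uniform on $\T$, as in \citet{de2015} and \citet{kalavasis2026}, then $|\cC|$ hypotheses suffice and our question does not arise. \citet{hanneke2018} separate proper from improper generation by the number of validity queries.

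The closest lower bounds in spirit come from other problems. \citet{liberty2016} show that sampling is an essentially space-optimal sketch for itemset frequencies. A sketch must identify both the frequent and the rare sets, while our model only has to avoid the absent ones and keep some entropy. \citet{brown2021} and \citet{feldman2025} show that accurate predictors trained on few samples must memorize them. Their bounds condition on the data distribution. Ours condition on the facts set and hold at every sample size.

Our lower bounds combine a Fano-type argument with standard properties of randomness extractors: the second-moment calculation behind the leftover hash lemma \citep{ill1989}, and the union bound for random extractors \citep{rt2000}. The construction in Section~\ref{sec:finite} is an integer version of $\ell_1$-regularized maximum entropy \citep{dudik2007}, and is related to the high-entropy simulators of \citet{ttv2009}. Section~\ref{sec:vc} uses the projection inequality of \citet{csiszar1975} and a random covering in the spirit of \citet{harsha2010}. The new step in the upper bound is to show that expensive models come with surplus entropy, and to spend that surplus on lowering the dimension.

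\section{Preliminaries}

Logarithms are natural unless a base is shown. We write $H=H_1$ for Shannon entropy, $H_\alpha(p)=\frac1{1-\alpha}\log\sum_\x p[\x]^\alpha$ for R\'enyi entropy, and $H_\infty(p)=-\log\max_\x p[\x]$. All of these equal $\log|A|$ at $\Uni(A)$, and $H_\alpha\le H$ for $\alpha\ge1$. A model $p$ is \emph{$\epsilon$-safe} for $\T$ if $\hall(p,\T)\le\epsilon$.

The \emph{pseudo-dimension} $\Pdim(\cP)$ is the VC-dimension of the sets $\{(\x,\tau)\in\X\times\mathbb{R}:p[\x]>\tau\}$, $p\in\cP$. If $p[\x]$ is computed from real parameters by arithmetic, comparisons and exponentials, then $\Pdim(\cP)$ is at most polynomial in the numbers of parameters and operations \citep[Chapter 8]{anthony1999}.

The guarantee below is Definition~3 of \citet{wu2025} at fixed $\epsilon$ and $\delta$.

\begin{definition}[Model size and dimension]\label{def:size}
Let $\epsilon,\delta\in(0,1)$ and $\gamma\in[0,1)$. A possibly randomized learner $\Phi$ with sample size $n$ \emph{learns} $\cC$ if, for every $\T\in\cC$ and every faithful $q$, with probability at least $1-\delta$,
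\[
\hall(\Phi(\x^n),\T)\le\epsilon\qquad\text{and}\qquad H_\alpha(\Phi(\x^n))\ge(1-\gamma)H_\alpha(q).
\]
A hypothesis class $\cP$ is \emph{adequate} if some learner with outputs in $\cP$ learns $\cC$ at some sample size. We let $\size(\cC,\epsilon)$ and $\mdim(\cC,\epsilon)$ be the least values of $\log|\cP|$ and $\Pdim(\cP)$, respectively, over adequate classes. The parameters $\alpha,\gamma,\delta$ are given by context.
\end{definition}

We focus on $\alpha\ge1$. Appendix~\ref{app:other} treats the other information measures of \citet{wu2025}. We use the following form of uniform convergence.

\begin{fact}[\citealp{li2001,harpeled2011}]\label{fact:rel}
There is an absolute constant $C_0$ with the following property. Let $\mathsf{VC}(\cC)\le d$ with $d\ge1$, let $\eta,\delta\in(0,\frac12]$, and let $n\ge C_0(d\log(1/\eta)+\log(1/\delta))/\eta$. For any $q$, with probability at least $1-\delta$, the empirical distribution $\hat q$ of $n$ draws from $q$ satisfies
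\[
|\hall(\hat q,\T)-\hall(q,\T)|\le\tfrac12\max\{\hall(q,\T),\eta\}\qquad\text{for all }\T\in\cC.
\]
\end{fact}

Our benchmark is the cost of storing the sample. It is implicit in Theorem~2 of \citet{wu2025}.

\begin{fact}[Storing the training set]\label{fact:store}
For all $\alpha$ and $\gamma$, we have $\size(\cC,\epsilon)\le n\log N$ with
\[
n=\left\lceil\frac{\log(|\cC|/\delta)}{\log\frac1{1-\epsilon}}\right\rceil,
\qquad\text{and, if }\epsilon\le\tfrac12,\text{ also with}\qquad
n=O\left(\frac{d\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right).
\]
\end{fact}
\begin{proof}
By a union bound or by Fact~\ref{fact:rel}, with probability at least $1-\delta$ the demonstrator is $\epsilon$-safe for all of $\cC_n$. It is then feasible in (\ref{eq:rule}) with $\cP=\Delta(\X)$. The true facts set always lies in $\cC_n$. So the rule, with $H_\alpha$ in place of $H$ and fixed tie-breaking, learns $\cC$. It has at most $N^n$ outputs.
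\end{proof}

\section{Impossibility Results}

All our lower bounds use a demonstrator that is faithful to $r$ random concepts at once. If a diverse model can be safe for only a small fraction of the class, then the learned model must carry information about each of these $r$ concepts. We write $\MI$ for mutual information.

\begin{lemma}\label{lem:info}
Let $\T_1,\dots,\T_m\in\cC$ be a list, possibly with repetitions. Draw $j_1,\dots,j_r$ independently and uniformly from $[m]$, where $r\ge2$, and let $A=\bigcap_i\T_{j_i}$. Suppose that, for some $h\ge0$ and $\beta,\zeta\in(0,1]$:
\begin{itemize}
\item[(a)] $|A|\ge e^h$ with probability at least $\zeta$;
\item[(b)] every $p$ with $H_\alpha(p)\ge(1-\gamma)h$ is $\epsilon$-safe for at most $\beta m$ entries of the list.
\end{itemize}
Let $\Phi$ learn $\cC$ with any sample size $n$. Draw $\x^n$ from $\Uni(A)$, or from $\Uni(\X)$ if $A$ is empty, and let $\hat p=\Phi(\x^n)$. Then
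\[
\MI(\hat p;\x^n\mid j_1)\ge(r-1)\left(\zeta(1-\delta)\log\frac1\beta-\log2\right).
\]
The right-hand side is also a lower bound on $\size(\cC,\epsilon)$.
\end{lemma}
\begin{proof}
Fix $i$, and consider the event that $H_\alpha(\hat p)\ge(1-\gamma)h$ and $\hat p$ is $\epsilon$-safe for $\T_{j_i}$. Whenever $|A|\ge e^h$, the demonstrator has entropy at least $h$ and is faithful to $\T_{j_i}$. So the event has probability $a\ge\zeta(1-\delta)$. Under the product of the marginal laws of $\hat p$ and $j_i$, it has probability $b\le\beta$, by (b). Data processing for relative entropy gives
\[
\MI(\hat p;j_i)\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ge\zeta(1-\delta)\log\frac1\beta-\log2.
\]
The model depends on the indices only through $\x^n$, and the indices are independent. Hence
\[
\MI(\hat p;\x^n\mid j_1)\ge\sum_{i=2}^r\MI(\hat p;j_i\mid j_1,\dots,j_{i-1})\ge\sum_{i=2}^r\MI(\hat p;j_i).
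\]
If $\hat p$ always lies in $\cP$, the left-hand side is at most $\log|\cP|$.
\end{proof}

We may regard $\T_{j_1}$ as the true facts set. Each size bound below therefore also bounds the information that the model holds about its data \emph{beyond} the identity of the facts set.

We begin with an explicit class. For a prime power $Q$ and $k\ge2$, let $\X=\mathbb{F}_Q^k$, and let $\mathcal{L}_{Q,k}$ consist of the sets
\[
\T_{\mathbf a,b}=\{\x:\langle\mathbf a,\x\rangle\ne b\},\qquad(\mathbf a,b)\in\mathbb{F}_Q^{k}\times\mathbb{F}_Q.
\]
This class has at most $Q^{k+1}$ members. Its VC-dimension is at most $k+1$. Indeed, among any $k+2$ points one is an affine combination of the others, and so satisfies every affine equation that they all satisfy.

\begin{theorem}[One linear inequation]\label{thm:linear}
Let $\alpha\ge1$, $\gamma=0$, $\delta\le\frac12$ and $\epsilon\le\frac1{4Q}$. If $N=Q^k$ exceeds an absolute constant, then
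\[
\size(\mathcal{L}_{Q,k},\epsilon)\ge\frac{Q\log^2N}{1000}.
\]
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:info} to the list indexed by all pairs $(\mathbf a,b)$, with $r=\lfloor Q\log N/32\rfloor$ and $h=\frac78\log N+\log2$. For a uniform pair, the events $\{\x\notin\T_{\mathbf a,b}\}$ have probability $1/Q$ and are pairwise independent.

It follows that $|A|$ has mean $\mu=N(1-1/Q)^r\ge Ne^{-2r/Q}\ge N^{15/16}$ and variance at most $\mu$. For large $N$ we have $\mu/2\ge e^h$, so Chebyshev's inequality gives (a) with $\zeta=\frac12$.

For (b), let $H_\alpha(p)\ge h$. Put $L=\{\x:p[\x]\le N^{-3/4}\}$ and $w=p[L]$. Fewer than $N^{3/4}$ points lie outside $L$, so
\[
h\le H(p)\le\log2+\tfrac34(1-w)\log N+w\log N.
\]
Thus $w\ge\frac12$. The random variable $p[L\setminus\T_{\mathbf a,b}]$ has mean $w/Q$ and variance at most $N^{-3/4}w/Q$. If $p$ is $\epsilon$-safe for $\T_{\mathbf a,b}$, this variable is at most half its mean. By Chebyshev's inequality and $Q\le\sqrt N$, that has probability at most $4QN^{-3/4}/w\le8N^{-1/4}$.

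Taking $\beta=8N^{-1/4}$, Lemma~\ref{lem:info} gives $(1-o(1))Q\log^2N/512$ as $N\to\infty$, uniformly in $Q$.
\end{proof}

With $k=d-1$ and $Q$ of order $1/\epsilon$, the bound is $\Omega(\epsilon^{-1}d\log(1/\epsilon)\log N)$. This matches Fact~\ref{fact:store} for constant $\delta$, small $\epsilon$ and every $d\ge3$.

The obstruction persists for very rich demonstrators. For $Q\ge400$, take $r=\lfloor Q/200\rfloor$ and $h=\log(0.99N)$ in the proof. Markov's inequality applied to $|\X\setminus A|$ gives (a) with $\zeta=\frac12$. So size $\Omega(Q\log N)$, which is $Q$ times the description length of a facts set up to a constant, is needed even if the demonstrator is promised to be uniform on at least $99\%$ of the facts.

Theorem~\ref{thm:linear} ties $N$ to $d$ and $\epsilon$, and asks for the full entropy. Random classes remove both restrictions.

\begin{lemma}\label{lem:random}
Let $N,m\ge3$ and $r\ge1$ be integers, and let $\rho,\eta\in(0,1)$. Suppose that $\mu:=N(1-\rho)^r\ge16r\log m$ and $w:=\frac{\epsilon}{(1-\eta)\rho}<1$. Put
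\[
K=\left\lceil\frac{8\log m}{\eta^2\rho}\right\rceil,\qquad t=\left\lceil\frac{8\log N}{\eta^2\rho}\right\rceil.
\]
Form $\T_1,\dots,\T_m$ by omitting each point from each set independently with probability $\rho$. With probability greater than $\frac12$:
\begin{itemize}
\item[(i)] any $r$ entries of the list, not necessarily distinct, have at least $\mu/2$ common points;
\item[(ii)] every $p$ that is $\epsilon$-safe for $t$ entries satisfies
\[
H(p)\le\log(2K)+w\log N,\qquad H_\alpha(p)\le\log K+\frac{\alpha}{\alpha-1}\log\frac1{1-w}\quad(\alpha>1),
\]
where $\frac\alpha{\alpha-1}$ is read as $1$ for $\alpha=\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Each intersection in (i) has binomial size with mean at least $\mu$. By the Chernoff bound, (i) fails with probability at most $m^re^{-\mu/8}\le m^{-r}\le\frac13$.

Call $K$ points and $t$ indices a \emph{sparse block} if $\x\notin\T_j$ for at most $(1-\eta)\rho Kt$ of the pairs $(\x,j)$ that they form. By the Chernoff bound, a sparse block exists with probability at most
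\[
N^Km^te^{-\eta^2\rho Kt/2}\le e^{-\eta^2\rho Kt/4}\le N^{-2}\le\tfrac19.
\]
Suppose there is none, and let $p$ be $\epsilon$-safe for $t$ entries. Let $g(\x)$ be the fraction of those entries that omit $\x$. The set $B=\{\x:g(\x)\le(1-\eta)\rho\}$ has fewer than $K$ points. Since $\E_pg\le\epsilon$, Markov's inequality gives $p[B]\ge1-w$. The bound on $H$ follows by conditioning on membership in $B$. The bound on $H_\alpha$ follows from $\sum_{\x\in B}p[\x]^\alpha\ge K^{1-\alpha}(1-w)^\alpha$, with a limit for $\alpha=\infty$.
\end{proof}

\begin{theorem}[The training set cannot be compressed]\label{thm:vc}
For every $\gamma\in[0,1)$ and $\delta\in(0,1)$ there is $c>0$ with the following property. Suppose that $d\ge16$, $\epsilon\le c$ and $(d/\epsilon)^{1/c}\le N\le2^{2^d}$. Then there is a class $\cC$ with $\mathsf{VC}(\cC)\le d$ and $\log|\cC|\le d\log(1/\epsilon)$ such that, for all $\alpha\ge1$,
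\[
\size(\cC,\epsilon)\ge c\,\frac{d\log(1/\epsilon)}{\epsilon}\,\log N.
\]
\end{theorem}
\begin{proof}
Let $\cC$ consist of the random sets of Lemma~\ref{lem:random}, with
\[
\eta=\tfrac12,\qquad\rho=\frac{16\epsilon}{1-\gamma},\qquad m=\lfloor\rho^{-d/4}\rfloor,\qquad r=\left\lfloor\frac{\log N}{4\rho}\right\rfloor.
\]
Then $w=(1-\gamma)/8$ and $\log m\le\frac d4\log(1/\epsilon)$. Taking $c$ small makes $N$ large and ensures $\rho\le\min\{2^{-32},\sqrt\epsilon\}$. We have $K\le(d/\epsilon)^2\le N^{2c}$, and therefore
\[
16r\log m\le K\log N\le\sqrt N\le Ne^{-2\rho r}\le\mu.
\]
So the lemma applies.

Next we bound the VC-dimension. Fix $k=d+1$ points, and choose $2^d$ subsets of them, each of size at least $k/2$. If the points are shattered, each chosen subset is the trace of some $\X\setminus\T_j$, and different subsets use different indices. This has probability at most
\[
\left(m\rho^{k/2}\right)^{2^d}\le\rho^{k2^d/4}\le N^{-8k}.
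\]
Thus $\mathsf{VC}(\cC)>d$ with probability at most $N^{-7k}<\frac12$. We fix a list that satisfies (i), (ii) and $\mathsf{VC}(\cC)\le d$.

Let $h=\log(\sqrt N/2)$. By (i), condition (a) of Lemma~\ref{lem:info} holds with $\zeta=1$. For small $c$,
\[
\log(2K)+w\log N\le\log2+\left(2c+\frac{1-\gamma}8\right)\log N<(1-\gamma)h.
\]
By (ii) and $H_\alpha\le H$, condition (b) holds with $\beta=t/m$. Since $d\ge16$ and $\rho\le2^{-32}$, the number $\rho^{-d/16}$ is at least $1/\rho$ and at least $32\cdot2^d$. Hence $t\le32\cdot2^d/\rho\le\rho^{-d/8}$, and $\beta\le2\rho^{d/8}\le2\epsilon^{d/16}$. Lemma~\ref{lem:info} now gives
\[
\size(\cC,\epsilon)\ge(r-1)\left(\frac{(1-\delta)d}{16}\log\frac1\epsilon-2\log2\right).
\]
As $r=\lfloor(1-\gamma)\log N/(64\epsilon)\rfloor$, the claim follows for small $c$.
\end{proof}

The condition $N\le2^{2^d}$ only asks that $d$ be at least the logarithm of the length of a sentence in bits. For finite classes, a more careful choice of parameters recovers the leading constant of Fact~\ref{fact:store}.

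\begin{theorem}[The leading constant]\label{thm:sharp}
Fix $\alpha\in(1,\infty]$, $\gamma\in[0,1)$ and $\delta,\epsilon_1\in(0,1)$. Let $m,N\to\infty$, and let $\epsilon\in(0,\epsilon_1]$ vary so that $\epsilon^{-1}\log N=m^{o(1)}$ and $\epsilon^{-1}\log m=N^{o(1)}$. Put $n^*=\lceil\log(m/\delta)/\log\frac1{1-\epsilon}\rceil$. Then there are classes with $|\cC|\le m$ and
\[
(1-\delta-o(1))\,n^*\log N\le\size(\cC,\epsilon)\le n^*\log N.
\]
For $\alpha=1$ and $\epsilon\to0$, the same holds with the lower bound multiplied by $(1-\gamma)/4$.
\end{theorem}
\begin{proof}
The upper bound is Fact~\ref{fact:store}. For the lower bound, fix $\eta,w,\sigma\in(0,1)$. We require $(1-\eta)w>\epsilon_1$ if $\alpha>1$, and $w<(1-\gamma)\sigma$ if $\alpha=1$. Set
\[
\rho=\frac{\epsilon}{(1-\eta)w},\qquad r=\left\lfloor\frac{(1-\sigma)\log N}{\log\frac1{1-\rho}}\right\rfloor,\qquad h=\sigma\log N-\log2.
\]
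In both cases $\rho$ is eventually bounded away from $1$, so $r\to\infty$. In the notation of Lemma~\ref{lem:random}, we have $\mu\ge N^\sigma$, while $r\log m$ and $K$ are $N^{o(1)}$, and $t=m^{o(1)}$. So that lemma eventually applies, and we fix a list satisfying (i) and (ii).

The entropy bound in (ii) is $o(\log N)$ if $\alpha>1$, and $(w+o(1))\log N$ if $\alpha=1$. In either case it is eventually below $(1-\gamma)h$. Lemma~\ref{lem:info}, with $\zeta=1$ and $\beta=t/m$, gives
\[
\size(\cC,\epsilon)\ge(1-\delta-o(1))\,r\log m=(1-\delta-o(1))\,(1-\sigma)\,\frac{\log\frac1{1-\epsilon}}{\log\frac1{1-\rho}}\;n^*\log N.
\]
Moreover,
\[
\log\frac1{1-\rho}\le\log\frac1{1-\epsilon}+\frac{\rho-\epsilon}{1-\rho}\le\left(1+\frac{\rho/\epsilon-1}{1-\rho}\right)\log\frac1{1-\epsilon}.
\]
For $\alpha>1$, let $\eta,\sigma\to0$ and $w\to1$ sufficiently slowly. For $\alpha=1$ we have $\rho\to0$, so the ratio of logarithms tends to $(1-\eta)w$. Take $\sigma=\frac12$, and let $\eta\to0$ and $w\uparrow(1-\gamma)/2$ sufficiently slowly.
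\end{proof}

A sample of size $n^*$ suffices for learning, and its entropy is at most $n^*\log N$. For $\alpha>1$ and small $\delta$, Lemma~\ref{lem:info} therefore shows that every successful learner with this sample size retains almost all of that entropy.

Counting hypotheses says nothing directly about continuous families of models. A rounding argument extends the bounds to them.

\begin{corollary}[Dimension lower bound]\label{cor:pdim}
For every class $\cC$, if $\epsilon<\frac13$ and $N\ge\max\{16,1/\epsilon\}$, then
\[
\mdim(\cC,\epsilon)\ge\frac{\size(\cC,3\epsilon)}{2\log N}.
\]
In particular, let $\alpha\ge1$, $\gamma=0$ and $\delta\le\frac12$. For all $d\ge3$ and all $\epsilon$ below an absolute constant, some class of VC-dimension at most $d$ has $\mdim(\cC,\epsilon)=\Omega(d\log(1/\epsilon)/\epsilon)$.
\end{corollary}
\begin{proof}
Let $\cP$ be adequate, with $\Pdim(\cP)=D$. Call two of its models equivalent if they agree on every comparison $p[\x]>2^{-i}$ with $\x\in\X$ and $0\le i\le\lceil2\log_2N\rceil$. There are fewer than $N^2$ comparisons, so Sauer's lemma gives at most $N^{2D}$ equivalence classes.

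Equivalent models $p,p'$ satisfy $p'\le2p+N^{-2}$ pointwise. This remains true for $p'$ in the closure of the equivalence class of $p$. From each closure, choose a maximizer of $H_\alpha$. Replacing the learner's output by this representative does not lower its entropy, and turns hallucination rate at most $\epsilon$ into at most $2\epsilon+1/N\le3\epsilon$. This proves the inequality.

For the last claim, apply Theorem~\ref{thm:linear} to $\mathcal{L}_{Q,d-1}$, where $Q$ is the power of two in $(\frac1{24\epsilon},\frac1{12\epsilon}]$. We obtain $\mdim\ge Q(d-1)\log Q/2000$.
\end{proof}

In the range of Theorem~\ref{thm:vc}, its classes give the same order of dimension for every fixed $\gamma<1$.

\section{Proper Learning via Surplus Entropy}

We now show that Corollary~\ref{cor:pdim} is close to optimal for Shannon entropy. Throughout this section $\alpha=1$ and $\gamma=0$. Fact~\ref{fact:store} gives only $\mdim=O(n\log N)$, and by Theorem~\ref{thm:vc} we cannot remove the factor $\log N$ by using fewer models. We will keep many models and make their supports overlap very little. For $q\in\Delta(\X)$, write
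\[
\cC(q)=\{\T\in\cC:\hall(q,\T)\le\epsilon/256\}.
\]

\begin{theorem}\label{thm:upper}
Let $\cC$ be nonempty with $\mathsf{VC}(\cC)\le d$, where $d\ge1$, and let $N\ge3$ and $\epsilon\le\frac12$. There is a finite hypothesis class $\cP$ with
\[
\Pdim(\cP)=O\left(\frac{\min\{\log(2|\cC|),\,d\log^2(1/\epsilon)\}}{\epsilon}+\log\log N\right)
\]
that has the following property:
\begin{equation}\label{eq:prop}
\text{for every }q\text{, some }p\in\cP\text{ has }H(p)\ge H(q)\text{ and is $\epsilon$-safe for all of }\cC(q).
\end{equation}
Consequently, for every $\delta$, rule (\ref{eq:rule}) over $\cP$ learns $\cC$ from $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ samples.
\end{theorem}

The last sentence follows from Fact~\ref{fact:rel}. With probability at least $1-\delta$ we have $\cC_n\subset\cC(q)$, and then the model in (\ref{eq:prop}) is feasible in (\ref{eq:rule}). Property (\ref{eq:prop}) also implies that, at the given level $\epsilon$, \emph{every} demonstrator satisfies the informativeness inequality of \citet[Definition 4]{wu2025}. For the linear class in Corollary~\ref{cor:pdim}, the theorem gives $\mdim=\Theta(d\log(1/\epsilon)/\epsilon)$.

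The proof passes through families of models that record how much entropy they have to spare.

\begin{definition}[Surplus cover]\label{def:cover}
A \emph{surplus cover} is a finite list of pairs $(p_\theta,\ell_\theta)\in\Delta(\X)\times[0,\infty)$ such that, for every $q$, some $\theta$ satisfies
\[
H(p_\theta)\ge H(q)+\ell_\theta\qquad\text{and}\qquad\hall(p_\theta,\T)\le\epsilon/8\quad\text{for all }\T\in\cC(q).
\]
Its \emph{weight} at an integer $u\ge1$ is $V(u)=\sum_\theta e^{-u\ell_\theta}$.
\end{definition}

Taking $q=\Uni(\X)$ shows that $V(u)\ge1$. A small weight means that only about $e^{u\ell}$ models have surplus below $\ell$. To measure the error caused by sampling, let $\hat p_n$ be the empirical distribution of $n$ draws from $p$, and define
\[
\omega_n=\sup_p\,\E\max_{\T\in\cC}\big(\hall(\hat p_n,\T)-2\,\hall(p,\T)\big)_+.
\]

\begin{lemma}[Thinning]\label{lem:thin}
Suppose that $\omega_n\le\epsilon/8$ and that there is a surplus cover of weight $V=V(u)$. Then some finite $\cP$ satisfies (\ref{eq:prop}) and has $\Pdim(\cP)=O(n+u+\log V+\log\log N)$.
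\end{lemma}
\begin{proof}
We first show how to thin one model $p$ by an integer factor $s\ge1$.

\emph{Grouping.} Call $\x$ light if $0<p[\x]\le1/(ns)$. Sort the light points by decreasing mass, and cut them into consecutive groups $G_1,\dots,G_b$ of $s$ points, where $G_b$ may be smaller. Among the other points of the support, each point of mass above $1/(2n)$ forms its own group. Pack the rest greedily, closing a group once its mass exceeds $1/(2n)$. A packed group has mass at most $1/n$, and hence at most $s$ points. There are at most $2n$ non-light groups, since all but at most one of them have mass above $1/(2n)$.

We now write $p$ as a mixture $\sum_gw_g\mu_g$.
\begin{itemize}
\item Each non-light group $G$ gives the component $p[\,\cdot\mid G]$ with weight $p[G]$.
\item Each $i<b$ gives the component $\Uni(G_i)$ with weight $p[G_{i+1}]$. We call these components \emph{regular}.
\item By the sorting, $p[G_{i+1}]/s\le p[\x]$ for $\x\in G_i$. So if light points exist, subtracting the regular components from the light part of $p$ leaves a nonnegative measure of mass $p[G_1]$. It gives one last component.
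\end{itemize}
The weights $w_g$ are exactly the group masses. Every component is a point mass or has weight at most $1/n$. At most $2n+1\le3n$ components are not regular, and each point is in the support of at most two components.

Draw $\xi_g\sim\mu_g$ independently, and let $p'$ place mass $w_g$ on $\xi_g$ for each $g$.

\emph{Entropy.} Groups have at most $s$ points, so $H(w)\ge H(p)-\log s$. The map $g\mapsto\xi_g$ is at most two-to-one. Hence, for every outcome,
\begin{equation}\label{eq:thinH}
H(p')\ge H(p)-\log(2s).
\end{equation}

\emph{Hallucination.} Draw labels $g_1,\dots,g_n$ i.i.d.\ from $w$, independently of $\xi$. Let $\mathbf y_i=\xi_{g_i}$ if the label $g_i$ has not appeared earlier, and otherwise draw $\mathbf y_i$ afresh from $\mu_{g_i}$. Then $\mathbf y^n$ is an i.i.d.\ sample from $p$; let $\hat p_n$ be its empirical distribution.

Given $\xi$, the expected number of $i$ with $g_i=g$ and $\mathbf y_i=\xi_g$ is $nw_g$ if $\mu_g$ is a point mass. Otherwise $nw_g\le1$, and this number is at least $1-(1-w_g)^n\ge nw_g/2$. Thus $p'\le2\,\E[\hat p_n\mid\xi]$ pointwise. Jensen's inequality gives
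\[
\E\max_{\T\in\cC}\big(\hall(p',\T)-4\,\hall(p,\T)\big)_+\le2\omega_n\le\epsilon/4.
\]
So, with probability at least $\frac12$,
\begin{equation}\label{eq:thinS}
\hall(p',\T)\le4\,\hall(p,\T)+\epsilon/2\qquad\text{for all }\T\in\cC.
\end{equation}

\emph{The hypothesis class.} If $\ell_\theta<\log2$, put $p'_\theta=p_\theta$. Otherwise, thin $p_\theta$ with $s=\lfloor e^{\ell_\theta}/2\rfloor\ge e^{\ell_\theta}/4$, conditioned on (\ref{eq:thinS}). Do this independently for each $\theta$. By (\ref{eq:thinH}) and (\ref{eq:thinS}), the class $\cP=\{p'_\theta\}$ always satisfies (\ref{eq:prop}).

\emph{Dimension.} Fix a set $Z$ of $k=3n+u$ points. If $Z$ lies in the support of a thinned model, then some $u$ of its points were drawn from regular components. These components are uniform on disjoint sets of size $s$, so $u$ given points are all drawn from them with probability at most $s^{-u}$. Allowing a factor $2$ for the conditioning,
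\[
\Pr[Z\subset\mathrm{supp}(p'_\theta)]\le2\cdot2^k\cdot4^ue^{-u\ell_\theta}\le8^ke^{-u\ell_\theta}.
\]
The last bound exceeds $1$ when $\ell_\theta<\log2$, so it holds for all $\theta$.

Let $t=\lceil6\cdot8^kV+k\log_2N\rceil$. By independence, $Z$ lies in $t$ or more supports with probability at most $(8^kV)^t/t!\le2^{-t}<N^{-k}$. We can therefore fix an outcome in which every set of $k$ points lies in fewer than $t$ supports.

Suppose that $D\ge k$ pairs $(\x_i,\tau_i)$ are shattered. The points $\x_i$ must be distinct, and the thresholds $\tau_i$ must be nonnegative. At least $2^{D-k}$ models exceed the first $k$ thresholds, and their supports all contain $\x_1,\dots,\x_k$. Hence $D\le k+\log_2t$, which is the claimed bound.
\end{proof}

It remains to build surplus covers of small weight. We give one for each term of the minimum in Theorem~\ref{thm:upper}.

\subsection{The finite case}\label{sec:finite}

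The models here penalize violations of a list of concepts. We choose a list in which every penalty matters, and then each penalty contributes to the surplus.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, first bound]
Let $\eta=\epsilon/16$. For a possibly empty sequence $\theta=(\T_1,\dots,\T_r)$ of concepts, define
\[
p_\theta[\x]=\frac{2^{-|\{i:\,\x\notin\T_i\}|}}{Z_\theta},\qquad\ell_\theta=\frac{\eta r}3,
\]
where $Z_\theta$ is the normalizing constant. Since $\KL(p\,\|\,p_\theta)\ge0$, every $p$ satisfies
\begin{equation}\label{eq:gibbs}
H(p)\le\log Z_\theta+\log2\cdot\sum_{i=1}^r\hall(p,\T_i),
\end{equation}
with equality for $p=p_\theta$.

Given $q$, choose a sequence $\theta$ from $\cC(q)$ that minimizes $\log Z_\theta+\eta r$. A minimizer exists, because $\hall(q,\T_i)\le\eta/2$ and (\ref{eq:gibbs}) make the objective at least $\eta r/2$.

Appending $\T\in\cC(q)$ multiplies $Z_\theta$ by $1-\hall(p_\theta,\T)/2$. By minimality this factor is at least $e^{-\eta}$, so $\hall(p_\theta,\T)\le2\eta=\epsilon/8$. Deleting the entry $\T_i$ multiplies $Z_\theta$ by $1+\hall(p_\theta,\T_i)$. This factor is at least $e^\eta$, so $\hall(p_\theta,\T_i)\ge\eta$. Applying (\ref{eq:gibbs}) to $p_\theta$ and to $q$, we obtain
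\[
H(p_\theta)-H(q)\ge\log2\cdot r(\eta-\eta/2)\ge\ell_\theta.
\]
In particular $r\le3\log N/\eta$, so the sequences of at most this length form a surplus cover. For $u=\lceil3\log(2|\cC|)/\eta\rceil$, its weight is at most $\sum_{r\ge0}|\cC|^r(2|\cC|)^{-r}=2$.

Finally, if $Y$ is binomial with mean $a$, then $\E e^{Y-2a}\le e^{(e-3)a}\le1$. Jensen's inequality then gives $e^{n\omega_n}\le1+|\cC|$. So Lemma~\ref{lem:thin} applies with $n=\lceil8\log(2|\cC|)/\epsilon\rceil$.
\end{proof}

\subsection{The VC case}\label{sec:vc}

When $\cC$ is large, naming even one concept may cost too much. Instead we describe samples of growing size, encoding each one with the maximum-entropy model fitted to the previous one. A sample is expensive to encode only if that model has much more entropy than the demonstrator. Mixing the models turns this excess into surplus.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, second bound]
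Let $J$ be the least positive integer with $(3J+15)2^{-J}\le\epsilon/16$. Put $n_j=C_1d(j+1)2^j$ for $1\le j\le J$, where $C_1=\lceil2C_0\rceil$. Then $n_J=O(d\log^2(1/\epsilon)/\epsilon)$.

A sample $S\in\X^{n_j}$ with empirical distribution $\hat S$ \emph{represents} $q$ if, for all $\T\in\cC$,
\[
\hall(q,\T)\le2\,\hall(\hat S,\T)+2^{-j}\qquad\text{and}\qquad\hall(\hat S,\T)\le2\,\hall(q,\T)+2^{-j}.
\]
By Fact~\ref{fact:rel}, an i.i.d.\ sample from $q$ represents $q$ with probability at least $1-2^{-j-1}$. In particular $\omega_{n_J}\le2\cdot2^{-J}\le\epsilon/8$.

\emph{One scale.} For $S\in\X^{n_j}$, let $p_S$ maximize $H$ subject to $\hall(p,\T)\le2\,\hall(\hat S,\T)+2^{-j}$ for all $\T\in\cC$. The feasible set is compact and convex, and it contains $\hat S$. If $S$ represents $q$, then $q$ is feasible, and
\begin{equation}\label{eq:scale}
\hall(p_S,\T)\le4\,\hall(q,\T)+3\cdot2^{-j},\qquad\KL(q\,\|\,p_S)\le H(p_S)-H(q).
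\end{equation}
For the second inequality, note that the derivative of $H$ at $p_S$ in the direction $q-p_S$ is nonpositive. This says that $-\sum_\x q[\x]\log p_S[\x]\le H(p_S)$. At scale $j=0$ we use the empty sample $S_0$ and $p_{S_0}=\Uni(\X)$, for which (\ref{eq:scale}) always holds.

\emph{Chains.} For a chain $\mathbf S=(S_1,\dots,S_J)$ with $S_j\in\X^{n_j}$, define
\[
W(\mathbf S)=\prod_{j=1}^Jp_{S_{j-1}}^{\otimes n_j}[S_j],\qquad
\bar p_{\mathbf S}=\sum_{j=0}^Jv_j\,p_{S_j},\qquad v_j=\frac{2^j}{2^{J+1}-1}.
\]
The function $W$ is a probability distribution on chains, and it does not depend on the demonstrator.

Fix $q$, and write $D_j=H(p_{S_j})-H(q)$. Call $\mathbf S$ \emph{good for $q$} if, for every $j\ge1$, the sample $S_j$ represents $q$ and
\begin{equation}\label{eq:good}
q^{\otimes n_j}[S_j]\le e^{2n_j(D_{j-1}+1)}\,p_{S_{j-1}}^{\otimes n_j}[S_j].
\end{equation}
Let $q^{\otimes}$ be the law of a chain whose entries are i.i.d.\ from $q$. We claim that the good chains have $q^\otimes$-probability at least $4^{-J}$.

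Suppose that the conditions hold before scale $j$, and put $p=p_{S_{j-1}}$. Since $\E_q(\log\frac pq)_+\le\E_q\frac pq\le1$, inequality (\ref{eq:scale}) gives $\E_q(\log\frac qp)_+\le D_{j-1}+1$. By Markov's inequality, (\ref{eq:good}) fails with probability at most $\frac12$. Representation fails with probability at most $\frac14$. So each scale succeeds with conditional probability at least $\frac14$, which proves the claim.

For a good chain, let $\Lambda=\sum_jv_jD_j\in[0,\log N]$ and $\ell(\mathbf S,q)=\lfloor\Lambda\rfloor$. Concavity of $H$, inequality (\ref{eq:scale}) and $v_j\le2^{j-J}$ give
\begin{equation}\label{eq:chain}
H(\bar p_{\mathbf S})\ge H(q)+\ell(\mathbf S,q),\qquad
\hall(\bar p_{\mathbf S},\T)\le4\,\hall(q,\T)+3(J+1)2^{-J}.
\end{equation}
Also $n_j\le2^{j-J}n_J\le4n_Jv_{j-1}$, so the exponents in (\ref{eq:good}) sum to at most $8n_J(\Lambda+1)$. With $u_0=8n_J$, this gives
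\begin{equation}\label{eq:ratio}
q^\otimes[\mathbf S]\le e^{u_0(\ell(\mathbf S,q)+2)}\,W(\mathbf S).
\end{equation}

\emph{A random cover.} Let $\mathcal Q=\{p_S:S\in\X^{n_J}\}$ and $B=4^J\log(4|\mathcal Q|)$. Select each pair $(\mathbf S,\ell)$, where $\ell$ is an integer in $[0,\log N]$, independently with probability
\[
\min\{1,\;Be^{u_0(\ell+2)}W(\mathbf S)\}.
\]
Fix $q\in\mathcal Q$, and consider the pairs $(\mathbf S,\ell(\mathbf S,q))$ with $\mathbf S$ good for $q$. Either one of them is selected surely, or by (\ref{eq:ratio}) their selection probabilities sum to at least $B4^{-J}$. So the probability that none is selected is at most $1/(4|\mathcal Q|)$. With probability at least $\frac34$, every $q\in\mathcal Q$ has such a selected pair.

Let $V$ be the sum of $e^{-(u_0+1)\ell}$ over the selected pairs. Then $\E V\le Be^{2u_0}\sum_{\ell\ge0}e^{-\ell}\le2Be^{2u_0}$. So $V\le4Be^{2u_0}$ with probability at least $\frac12$. We fix a selection with both properties. Since $|\mathcal Q|\le N^{n_J}$, we have $\log V=O(n_J+\log\log N)$.

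It remains to check that the selected pairs $(\bar p_{\mathbf S},\ell)$ form a surplus cover. Given any $q$, choose $S\in\X^{n_J}$ that represents it, and let $q'=p_S\in\mathcal Q$. By (\ref{eq:scale}), $H(q')\ge H(q)$. By (\ref{eq:scale}) and (\ref{eq:chain}), the pair selected for $q'$ satisfies $H(\bar p_{\mathbf S})\ge H(q)+\ell$ and, for $\T\in\cC(q)$,
\[
\hall(\bar p_{\mathbf S},\T)\le16\,\hall(q,\T)+(3J+15)2^{-J}\le\epsilon/8.
\]
Lemma~\ref{lem:thin}, with $n=n_J$ and $u=u_0+1$, completes the proof.
\end{proof}

\section{Conclusion and Discussion}

We have shown how far the improper learner of \citet{wu2025} can be shrunk. Measured in bits, its output is already optimal in the worst case up to a constant factor. For finite classes and R\'enyi orders above one, that factor tends to one as $\delta\to0$. Measured by pseudo-dimension, a hypothesis class of dimension about $d/\epsilon$ is necessary in the worst case. For Shannon entropy this is also sufficient, up to logarithmic terms, and proper learning then needs no assumption on the demonstrator beyond faithfulness.

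Some gaps remain. For general VC classes, our dimension bounds differ by a factor $\log(1/\epsilon)$ and an additive $\log\log N$. For Shannon entropy, Theorem~\ref{thm:sharp} does not identify the leading constant. We have not determined the model size when $d$ is far below $\log\log N$. Finally, our hard classes depend on $\epsilon$, and the hypothesis classes of Theorem~\ref{thm:upper} come from a probabilistic construction. It would be useful to know whether a natural architecture attains the same dimension.

\appendix
\section{Additional Information Measures}\label{app:other}

\citet{wu2025} also consider R\'enyi entropy of order below one, and the \emph{out-of-sample mass} $p[\X\setminus\{\x_1,\dots,\x_n\}]$. Definition~\ref{def:size} makes sense for both. Theorem~\ref{thm:vc} extends to neither, so its restriction to entropies of order $\alpha\ge1$ is necessary.

\begin{fact}
Let $\cC$ be any concept class. For the out-of-sample mass, $\size(\cC,\epsilon)\le2\log N$. For $H_\alpha$ with $0<\alpha<1$, we have $\size(\cC,\epsilon)\le\log N$ whenever $\gamma\log N\ge\frac{\alpha}{1-\alpha}\log\frac1\epsilon$.
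\end{fact}
\begin{proof}
In both cases the learner puts mass $1-\epsilon$ on $\x_1$, so its output is $\epsilon$-safe.

For the out-of-sample mass, it puts the remaining mass on one unseen point. If there is no such point, it uses $\x_1$, and the requirement is trivial. The demonstrator's expected out-of-sample mass is $\sum_\x q[\x](1-q[\x])^n\le N/n$. For $n\ge N/(\epsilon\delta)$, that mass is therefore at most $\epsilon$ with probability at least $1-\delta$. This learner has at most $N^2$ outputs.

For $H_\alpha$, it spreads the remaining mass uniformly over $\X$. The output $p$ satisfies $\sum_\x p[\x]^\alpha\ge\epsilon^\alpha N^{1-\alpha}$, so
\[
H_\alpha(p)\ge\log N-\frac\alpha{1-\alpha}\log\frac1\epsilon\ge(1-\gamma)\log N\ge(1-\gamma)H_\alpha(q).
\]
This learner has at most $N$ outputs.
\end{proof}

\end{document}
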